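# A Short Proof of the FPTAS for Nash Equilibria in Multi-Adversarial Team Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Multi-Adversarial Team Game (MATG), a team whose members randomise independently plays against several independent adversaries. Maddila, Sabbadin and Vinyals proved that their algorithm MATG-GDM, with learning rate $\Theta(\varepsilon^2)$, finds an $\varepsilon$-Nash equilibrium within $\mathrm{poly}(\Gamma)/\varepsilon^4$ iterations. Their proof passes to an exponentially large single-adversary game and imports an analysis based on the Moreau envelope and linear programming duality. This paper proves the same theorem, for the same algorithm, with none of these tools. The idea is to write the adversaries' equilibrium strategies down: they are a discounted average of the best responses played *later* in the run. One backward induction and one telescoping sum show that this average works at some iteration. The proof is self-contained, gives explicit constants, and shows that an approximate equilibrium can also be found without solving a linear program.

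## KEYWORDS

Multi-Adversarial Team Games; Nash Equilibria; FPTAS; Discounted Averaging

## 1 INTRODUCTION

Adversarial Team Games (ATGs) go back to von Stengel and Koller [15]. They set one adversary against a team whose members share a payoff but cannot correlate their play. Anagnostides et al. [2] gave a Fully Polynomial-Time Approximation Scheme (FPTAS) for Nash Equilibria (NE) in these games. Maddila, Sabbadin and Vinyals [12] extended it to Multi-Adversarial Team Games (MATGs), which allow any number of independent adversaries. Independence matters here, since with two general teams the problem is PPAD-hard even at inverse-polynomial precision [3, 4].

The algorithm of [12] is easy to describe. The adversaries best-respond, the team takes a projected gradient step, and a linear program (LP) proposes mixed strategies for the adversaries. Its analysis is longer, and has three layers.

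1. The adversaries are merged into one player with exponentially many actions. Equilibria, iterates and LP solutions are then transferred between the two games [12, Sections 4.1 and 4.3].
2. The Moreau envelope of the team's worst-case loss is shown to decrease along the run. This is [2, Theorem 3.3], with its constants re-examined in [12, Theorem 11].
3. A near-stationary point is shown to extend to an approximate NE. This is [2, Theorem 3.1], re-examined in [12, Theorem 10]. It uses proximal points, a lemma of [5], and strong LP duality.

In this argument, good strategies for the adversaries are obtained only indirectly, through duality. We therefore ask: *Can they be read directly from the run of the algorithm?*

**Related work.** The closest work is [12] together with [2], which is the simplest complete proof of the theorem that we know of. Its use of the Moreau envelope follows Davis and Drusvyatskiy [6]; see [10] for min-max problems. Hollender et al. [9] avoid the envelope and obtain a $1/\varepsilon^2$ bound, but they treat only polymatrix games, analyse a different algorithm, and use LP duality. Finite-horizon Markov versions of MATGs are studied in [13].

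Several of our ingredients are known. Lemma 5 is the usual one-step estimate for projected gradient descent [17], in the form that [6] applies at a proximal point. The inequalities in Lemma 4 are those that close the proof of [2, Theorem 3.1]. Averaging best responses in place of invoking duality is how Freund and Schapire [7] prove the minimax theorem. Weighted averages along a subgradient run serve as dual certificates in convex optimisation [8, 14], and our weights are formally those of Grimmer and Li [8] with a negative strong-convexity parameter. Discounted averages of gradients also certify stationarity for other non-convex methods [1]. The step that we believe to be new is Proposition 6, which replaces both the envelope and the duality argument.

**Original contributions.** *First*, we give an elementary proof of the main theorem of [12], with the algorithm, the class of games and the dependence on $\varepsilon$ unchanged. The iteration bound needs only Taylor's formula and the fact that projecting onto a closed convex set does not increase the distance to any of its points. The proof is no longer for many adversaries than for one, so it also reproves the FPTAS of [2]. *Second*, the adversary strategies in the proof are explicit, which yields an FPTAS without an LP.

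## 2 MULTI-ADVERSARIAL TEAM GAMES

We keep the notation of [12]. An MATG $\Gamma$ has team members $i\in\mathcal N=\{1,\dots,n\}$ and adversaries $j\in\mathcal M=\{1,\dots,m\}$, with finite non-empty action sets $\mathcal A_i$ and $\mathcal B_j$. When the team plays $\mathbf a\in\prod_i\mathcal A_i$, adversary $j$ receives $U_j(\mathbf a,b_j)\in[0,1]$, and every team member receives $-\sum_j U_j(\mathbf a,b_j)$.

Mixed profiles are written $\mathbf x\in\mathcal X=\prod_i\Delta(\mathcal A_i)$ and $\mathbf y\in\mathcal Y=\prod_j\Delta(\mathcal B_j)$. Actions are identified with vertices of the simplices, and payoffs are extended by expectation. Convex combinations of profiles are taken player by player, and $\|\cdot\|$ is the Euclidean norm. Put

$$d=\sum_{i}|\mathcal A_i|,\qquad U(\mathbf x,\mathbf y)=\sum_{j}U_j(\mathbf x,\mathbf y_j),\qquad \phi(\mathbf x)=\sum_j\max_{b_j\in\mathcal B_j}U_j(\mathbf x,b_j).$$

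Then $0\le U(\mathbf x,\mathbf y)\le\phi(\mathbf x)\le m$. The function $U$ is affine in each $\mathbf x_i$ separately. Since each summand involves only one adversary, $U$ is also affine in the *whole* profile $\mathbf y$.

**$\varepsilon$-Nash Equilibrium.** The *gap* of a player at $(\mathbf x,\mathbf y)$ is the most that this player can gain by deviating alone. For team member $i$ and adversary $j$, the gaps are respectively

$$U(\mathbf x,\mathbf y)-\min_{a_i}U(a_i,\mathbf x_{-i},\mathbf y)\qquad\text{and}\qquad \max_{b_j}U_j(\mathbf x,b_j)-U_j(\mathbf x,\mathbf y_j).$$

The profile is an *$\varepsilon$-NE* if no gap exceeds $\varepsilon$.

## 3 FPTAS FOR APPROXIMATE NE IN MATGS

This section recalls the algorithm of [12] and states the theorem. Given $\mathbf x\in\mathcal X$, the routine $\mathit{ExtendNE}(\mathbf x)$ returns the $\mathbf y$-part of any optimal solution of the following LP, which is feasible and has bounded value:

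$$\max_{\mathbf y\in\mathcal Y,\ \mathbf z\in\mathbb R^n}\ \sum_{i} z_i\qquad\text{s.t.}\qquad z_i\le U(a_i,\mathbf x_{-i},\mathbf y)\quad\forall i\in\mathcal N,\ a_i\in\mathcal A_i. \tag{1}$$

**Algorithm 1** (MATG-GDM [12]). The input is $\Gamma$, $\varepsilon>0$, $\eta>0$ and $\mathbf x^{(0)}\in\mathcal X$. For $t=1,2,\dots$:

1. For each $j$, choose $b_j^{(t)}\in\arg\max_{b_j}U_j(\mathbf x^{(t-1)},b_j)$.
2. Set $\mathbf x^{(t)}=\Pi_{\mathcal X}\big(\mathbf x^{(t-1)}-\eta\nabla_{\mathbf x}U(\mathbf x^{(t-1)},\mathbf b^{(t)})\big)$.
3. Set $\mathbf y^{(t)}=\mathit{ExtendNE}(\mathbf x^{(t)})$.
4. If $(\mathbf x^{(t)},\mathbf y^{(t)})$ is an $\varepsilon$-NE, return it.

Here $\Pi_{\mathcal X}$ is the Euclidean projection, which acts on each team member's simplex separately. The cost of an iteration is measured under the same assumption as in [2, 12].

**Assumption 1 (Polynomial Expectation Property).** *Each value $U_j(\mathbf x,\mathbf y_j)$ is exactly computable in time polynomial in $n$, $d$, $|\mathcal B_j|$ and the bit lengths of $\mathbf x$ and $\mathbf y_j$.*

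**Proposition 2.** *Under Assumption 1, an iteration of Algorithm 1 takes polynomial time.*

*Proof.* Compute the $d\sum_j|\mathcal B_j|$ numbers $U_j(a_i,\mathbf x_{-i},b_j)$ at $\mathbf x=\mathbf x^{(t-1)}$ and, after Step 2, at $\mathbf x=\mathbf x^{(t)}$. The best responses, the gradient, the coefficients of (1) and the gaps follow from them by sums, averages and comparisons. What remains is $n$ projections onto simplices, each done by sorting [16], and one LP of polynomial size, which is solvable in polynomial time [11]. □

**Theorem 3 (FPTAS; [12, Theorem 3] with explicit constants).** *Let $\Gamma$ be an MATG, let $\varepsilon>0$, and let*

$$0<\eta\le\eta^*:=\frac{\varepsilon^2}{8n^2m^3d^2}.$$

*From any $\mathbf x^{(0)}$, and however ties are broken, MATG-GDM returns an $\varepsilon$-NE within $T=\lceil(\eta md)^{-2}\rceil$ iterations. In particular, the rate $\eta=\eta^*=\Theta(\varepsilon^2)$ gives*

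$$T=\big\lceil 64\,n^4m^4d^2/\varepsilon^4\big\rceil .$$

*Under Assumption 1, each iteration takes polynomial time.*

The constant in $\Theta(\varepsilon^2)$ depends on the size of the game. Remark 8 shows that this is unavoidable, and Remark 9 shows how to keep bit lengths bounded over the whole run.

## 4 PROOF OF THE MAIN THEOREM

Section 4.1 shows that the algorithm stops once *some* adversary profile, called a certificate, holds every unilateral team deviation to a loss of nearly $\phi(\mathbf x)$ or more. Section 4.2 builds a candidate by averaging future best responses. Section 4.3 checks that the candidate is a certificate. Throughout,

$$\ell=md,\qquad \alpha=\eta\ell,\qquad T=\lceil\alpha^{-2}\rceil,\qquad D_{\mathbf u}(\mathbf x)=\tfrac{\ell}{2}\|\mathbf x-\mathbf u\|^2 .$$

### 4.1 Certificates

**Definition 1.** *A profile $\mathbf y\in\mathcal Y$ is a $\delta$-certificate for $\mathbf x\in\mathcal X$ if $U(a_i,\mathbf x_{-i},\mathbf y)\ge\phi(\mathbf x)-\delta$ for all $i\in\mathcal N$ and $a_i\in\mathcal A_i$.*

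**Lemma 4.** *Let $\mathbf y$ be a $\delta$-certificate for $\mathbf x$. Then*

*(a) $U(\mathbf x,\mathbf y)\ge\phi(\mathbf x)-\delta$, and $(\mathbf x,\mathbf y)$ is a $\delta$-NE;*

*(b) $\mathit{ExtendNE}(\mathbf x)$ is an $n\delta$-certificate for $\mathbf x$.*

*Proof.* (a) Averaging Definition 1 over $a_i\sim\mathbf x_i$ gives the inequality. The adversaries' gaps are non-negative and sum to $\phi(\mathbf x)-U(\mathbf x,\mathbf y)\le\delta$. The team's gaps are at most $\delta$ because $U(\mathbf x,\mathbf y)\le\phi(\mathbf x)$.

(b) Let $(\mathbf y^*,\mathbf z^*)$ be optimal in (1). The profile $\mathbf y$ with all $z_i=\phi(\mathbf x)-\delta$ is feasible, so $\sum_i(\phi(\mathbf x)-z_i^*)\le n\delta$. Averaging the constraints over $a_i\sim\mathbf x_i$ gives $z_i^*\le U(\mathbf x,\mathbf y^*)\le\phi(\mathbf x)$. Every term of the sum is therefore non-negative, and hence at most $n\delta$. Thus $U(a_i,\mathbf x_{-i},\mathbf y^*)\ge z_i^*\ge\phi(\mathbf x)-n\delta$. □

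### 4.2 Averaging future best responses

We begin with a single gradient step.

**Lemma 5.** *Let $\mathbf b$ be a profile of best responses to $\mathbf x\in\mathcal X$, let $\mathbf g=\nabla_{\mathbf x}U(\mathbf x,\mathbf b)$, and let $\mathbf x^+=\Pi_{\mathcal X}(\mathbf x-\eta\mathbf g)$. For every $\mathbf u\in\mathcal X$,*

$$\alpha\phi(\mathbf x)+D_{\mathbf u}(\mathbf x^+)\le\alpha U(\mathbf u,\mathbf b)+(1+\alpha)D_{\mathbf u}(\mathbf x)+\alpha^2m. \tag{2}$$

*Proof.* Consider the polynomial $U(\mathbf x,\mathbf b)=\sum_{\mathbf a}U(\mathbf a,\mathbf b)\prod_i\mathbf x_i(a_i)$. On $\mathcal X$, each of its first and second partial derivatives is either zero or an expectation of $U(\cdot,\mathbf b)$ with one or two actions fixed. All of them thus lie in $[0,m]$. In particular $\|\mathbf g\|^2\le m^2d=m\ell$.

Likewise, the second-order remainder in Taylor's formula from $\mathbf x$ to $\mathbf u$ has absolute value at most $\frac m2\|\mathbf u-\mathbf x\|_1^2\le D_{\mathbf u}(\mathbf x)$. Since $U(\mathbf x,\mathbf b)=\phi(\mathbf x)$, this gives

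$$\langle\mathbf g,\mathbf u-\mathbf x\rangle\le U(\mathbf u,\mathbf b)-\phi(\mathbf x)+D_{\mathbf u}(\mathbf x).$$

Projection does not increase the distance to $\mathbf u$, so

$$D_{\mathbf u}(\mathbf x^+)\le\tfrac\ell2\|\mathbf x-\eta\mathbf g-\mathbf u\|^2\le D_{\mathbf u}(\mathbf x)+\alpha\langle\mathbf g,\mathbf u-\mathbf x\rangle+\tfrac12\alpha^2m .$$

Combining the two displays proves (2), with $\frac12\alpha^2m$ to spare. □

The factor $1+\alpha$ in (2) comes from the non-convexity of $U$ in $\mathbf x$. We cancel it by discounting at the same rate.

Steps 1 and 2 of the algorithm do not depend on Steps 3 and 4. We may therefore continue them up to time $T+1$, whether or not the algorithm has stopped. Set $v_{T+1}=0$, take any $\bar{\mathbf y}^{(T+1)}\in\mathcal Y$, and for $t=T,\dots,1$ define

$$\bar{\mathbf y}^{(t)}=\frac{\alpha\,\mathbf b^{(t+1)}+\bar{\mathbf y}^{(t+1)}}{1+\alpha}\in\mathcal Y,\qquad v_t=\frac{\alpha\,\phi(\mathbf x^{(t)})+v_{t+1}}{1+\alpha}\in[0,m]. \tag{3}$$

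Recall that $\mathbf b^{(t+1)}$ is the best response to $\mathbf x^{(t)}$. So $\bar{\mathbf y}^{(t)}$ averages the best responses to $\mathbf x^{(t)},\mathbf x^{(t+1)},\dots$, and $v_t$ averages the payoffs that they earn.

**Proposition 6.** *Let $s$ minimise $v_t-v_{t+1}$ over $t\in\{1,\dots,T\}$. For every $\mathbf u\in\mathcal X$,*

$$\phi(\mathbf x^{(s)})\le U(\mathbf u,\bar{\mathbf y}^{(s)})+D_{\mathbf u}(\mathbf x^{(s)})+2\alpha m. \tag{4}$$

*Proof.* We show by backward induction on $t$ that

$$v_t\le U(\mathbf u,\bar{\mathbf y}^{(t)})+D_{\mathbf u}(\mathbf x^{(t)})+\alpha m. \tag{5}$$

For $t=T+1$, the left side is zero and the right side is non-negative. For $t\le T$, we use in turn the induction hypothesis, Lemma 5, and the fact that $U$ is affine in $\mathbf y$:

$$\begin{aligned}
(1+\alpha)v_t&\le\alpha\phi(\mathbf x^{(t)})+D_{\mathbf u}(\mathbf x^{(t+1)})+U(\mathbf u,\bar{\mathbf y}^{(t+1)})+\alpha m\\
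&\le\alpha U(\mathbf u,\mathbf b^{(t+1)})+(1+\alpha)D_{\mathbf u}(\mathbf x^{(t)})+\alpha^2m+U(\mathbf u,\bar{\mathbf y}^{(t+1)})+\alpha m\\
&=(1+\alpha)\big(U(\mathbf u,\bar{\mathbf y}^{(t)})+D_{\mathbf u}(\mathbf x^{(t)})+\alpha m\big).
\end{aligned}$$

This proves (5). The $T$ differences $v_t-v_{t+1}$ sum to $v_1\le m$, so (3) gives

$$\phi(\mathbf x^{(s)})-v_s=\frac{v_s-v_{s+1}}{\alpha}\le\frac{m}{\alpha T}\le\alpha m.$$

Adding this to (5) at $t=s$ yields (4). □

### 4.3 Bounding the number of iterations

It remains to apply (4) to a small unilateral deviation.

*Proof* (**Theorem 3**). No gap exceeds $m$, so for $\varepsilon>m$ the algorithm stops at its first iteration. Assume $\varepsilon\le m$ and put $\theta=\varepsilon/(2n\ell)\in(0,1)$. The hypothesis $\eta\le\eta^*$ says exactly that $2\alpha m\le\ell\theta^2$.

Take $s$ from Proposition 6, and write $\mathbf x=\mathbf x^{(s)}$ and $\bar{\mathbf y}=\bar{\mathbf y}^{(s)}$. Given $i$ and $a_i$, let

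$$\mathbf u=\big((1-\theta)\mathbf x_i+\theta a_i,\ \mathbf x_{-i}\big).$$

A probability simplex has diameter at most $\sqrt2$, so $D_{\mathbf u}(\mathbf x)\le\ell\theta^2$. Since $U$ is affine in $\mathbf x_i$ and $U(\mathbf x,\bar{\mathbf y})\le\phi(\mathbf x)$, inequality (4) gives

$$\phi(\mathbf x)\le(1-\theta)\phi(\mathbf x)+\theta\,U(a_i,\mathbf x_{-i},\bar{\mathbf y})+2\ell\theta^2 .$$

Hence $U(a_i,\mathbf x_{-i},\bar{\mathbf y})\ge\phi(\mathbf x)-2\ell\theta=\phi(\mathbf x)-\varepsilon/n$. That is, $\bar{\mathbf y}$ is an $(\varepsilon/n)$-certificate for $\mathbf x^{(s)}$.

By Lemma 4(b), $\mathit{ExtendNE}(\mathbf x^{(s)})$ is an $\varepsilon$-certificate, and by Lemma 4(a) it forms an $\varepsilon$-NE with $\mathbf x^{(s)}$. The algorithm therefore stops no later than iteration $s\le T$, and by Step 4 its output is an $\varepsilon$-NE. Proposition 2 bounds the cost of each iteration. □

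## 5 IMPLICATIONS AND REMARKS

The averages (3) are computable, so they can replace the LP.

**Corollary 7.** *Let $0<\varepsilon\le m$, and take $\eta$ and $T$ as in Theorem 3. Run only Steps 1 and 2 for $T+1$ iterations, compute (3), and choose $s$ as in Proposition 6. Then $(\mathbf x^{(s)},\bar{\mathbf y}^{(s)})$ is an $(\varepsilon/n)$-NE. Moreover, no joint deviation of the adversaries, even a correlated one, raises their total payoff by more than $\varepsilon/n$.*

*Proof.* Section 4.3 shows that $\bar{\mathbf y}^{(s)}$ is an $(\varepsilon/n)$-certificate for $\mathbf x^{(s)}$. No joint deviation earns more than $\phi(\mathbf x^{(s)})$ in total, so both claims follow from Lemma 4(a). □

The second claim gives an FPTAS for two-team games whose payoff is additive over the maximisers, the class considered in [12, Section 5].

**Remark 8 (The learning rate must depend on the game).** Take $n=1$, two actions per player, and $U_j(a,b_j)=\mathbf 1[a=b_j]$ for every $j$. If $\mathbf x^{(0)}$ is pure and $\eta m\ge2$, the iterates alternate between the two pure strategies. In an $\varepsilon$-NE where the team plays a pure action $a$, every adversary plays $a$ with probability at least $1-\varepsilon$. The team then gains at least $m(1-2\varepsilon)$ by switching, so for $\varepsilon<1/3$ the algorithm never stops. Thus no rate $\eta=c\varepsilon^2$ with an absolute constant $c$ works for all MATGs.

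**Remark 9 (Bit lengths).** In exact arithmetic, the bit length of $\mathbf x^{(t)}$ may grow with $t$. The slack in Lemma 5 pays for rounding. Let $k$ be the least positive integer with $2^{-k}\le\eta^2/4$. After Step 2, round all but one coordinate of each $\mathbf x_i^{(t)}$ down to a multiple of $2^{-k}$, and give the removed mass to the remaining coordinate.

This moves the iterate by at most $2d\,2^{-k}$ in the $1$-norm. All coordinates lie in $[0,1]$, so $D_{\mathbf u}$ changes by at most $2\ell d\,2^{-k}\le\frac12\alpha^2m$. Hence (2) still holds, and the rest of the proof is unchanged. For $\eta=\eta^*$, the whole run then takes time polynomial in the natural parameters of $\Gamma$ and in $1/\varepsilon$ in the bit model.

## 6 CONCLUSIONS AND FUTURE WORK

The convergence of MATG-GDM follows from the standard estimate for one gradient step, accumulated backwards in time with the discount that cancels its curvature term. The discounted best responses are a feasible solution of the algorithm's LP, and at some iteration they are good enough to force termination.

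We have not optimised the polynomial factors in Theorem 3. A natural next question is whether the same averaging shortens the analysis of team Markov games [13].
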